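# The optimal rate of convergence to the noise floor under absolute noise in the gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained minimization of an $L$-smooth, $\mu$-strongly convex function whose gradient is known up to an adversarial error of norm at most $\delta$. In the worst case, the distance to the solution cannot be made smaller than $\delta/\mu$, nor the objective residual smaller than $\delta^2/(2\mu)$. For every $\mu<L$, we find the exact linear rate at which deterministic methods can approach these two floors in high dimension. The contraction factor is determined by a cubic equation and equals $1-\sqrt{2\mu/L}+O(\mu/L)$. It is always worse than the optimal factor $(1-\sqrt{\mu/L})^2$ for exact gradients. The lower bound holds even when exact function values are available. With matching methods, it gives the oracle complexity of nearly reaching the floor, up to an additive term depending only on $L/\mu$. We also show that, in infinite dimension, no deterministic method using only inexact gradients can approach the corresponding floor $\delta$ for the gradient norm.

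## 1. Introduction

Let $H$ be $\mathbb R^n$ or a separable real Hilbert space. We are interested in the problem
$$\min_{x\in H} f(x),$$
where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, $0<\mu<L$. The solution $x^*$ satisfies $\|x_{start}-x^*\|\le R$, and $f^*=f(x^*)$. A method has access to an inexact gradient with
$$\|\tilde\nabla f(x)-\nabla f(x)\|\le\delta\quad\text{for all }x\in H, \tag{1}$$
where $\delta>0$. We write $q=\mu/L$ and $r=\delta/\mu$.

A standard example shows what cannot be achieved. For a unit vector $u$, the field $\mu x$ satisfies (1) for both functions $\frac\mu2\|x\pm ru\|^2$. Any output is at distance at least $r$ from one of the two minimizers, and then its residual is at least $\delta^2/(2\mu)$. We call these values the *noise floor*. Gradient descent with step $1/L$ approaches the residual floor at the slow rate $(1-q)^N$.

Accelerated methods with inexact gradients are analyzed in [1, 3, 12], among other works. For the Similar Triangles Method, Vasin, Gasnikov, Dvurechensky and Spokoiny [16] proved
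$$f(x_N)-f^*\le 2LR^2\exp\left(-\tfrac14\sqrt q\,N\right)+O\big(q^{-1/2}\big)\frac{\delta^2}{\mu}. \tag{2}$$
A recent method [17] has the limiting error $57\delta^2/\mu$ and the rate $\exp(-\sqrt q\,N/250)$. For $\delta=0$, the best contraction factor is
$$\rho_0=(1-\sqrt q)^2 .$$
It is attained by the Triple Momentum Method [14] and by ITEM [13], and Drori and Taylor [4] proved that it is optimal. This suggests that (2) could be improved to $C\rho_0^N+\delta^2/(2\mu)$.

In this paper, we show that this is impossible and find the correct factor. Let $\varphi$ be the unique root in $(0,1/2)$ of the cubic equation below, and define $\rho$ by
$$(1-q)\varphi^2(2-\varphi)=q(1-2\varphi),\qquad \rho=\frac{1-2\varphi}{1-\varphi^2}. \tag{3}$$
Then $\rho_0<\rho<1-q$, and $\rho=1-\sqrt{2q}+O(q)$ as $q\to0$.

If $R\ge2r$ and $\dim H\ge 2N+2$, every deterministic method with $N$ oracle calls has worst-case residual at least $(1+2^{-8}\rho^N)\delta^2/(2\mu)$ (Theorem 4.4). We also give methods that approach the two floors at the rate $\rho^N$. As a consequence, for $R\ge 2r$ and $0<\eta<2^{-8}$, the dimension-free deterministic complexity of guaranteeing the residual $(1+\eta)\delta^2/(2\mu)$ is
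$$\frac{\ln(R^2/r^2)}{\ln(1/\rho_0)}+\frac{\ln(1/\eta)}{\ln(1/\rho)}+O_q(1), \tag{4}$$
where $O_q(1)$ is bounded in terms of $q$ alone (Theorem 5.5). Thus the noise does not affect the rate far from the floor, and strictly slows every such method near it. For the gradient norm the situation is worse, as Theorem 6.1 shows.

Close results concern restricted families of methods or other models. Gürbüzbalaban [7] studies the trade-off between rate and worst-case noise amplification for momentum methods. Liu and Davanloo Tajbakhsh [8] bound the error accumulation for generalized accelerated methods when $\mu=0$. Lower bounds are available for nonsmooth problems with adversarial errors [6] and for relative noise [15]. To our knowledge, neither the factor $\rho$ nor a separation from $\rho_0$ under (1) for all deterministic methods has appeared before.

## 2. Ideas behind the results

### 2.1. Lower bound

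The resisting oracle of Nemirovsky and Yudin [9] reveals one new direction per call. As in [4], we combine it with a smoothed maximum of linear functions. Under (1), the true gradient may also have a component of norm $\delta$ in the unrevealed directions, because the oracle can erase it.

We spend nearly all of this allowance on one direction, along which $x^*$ is displaced by $r$. Erasing a further orthogonal component of small norm $\sigma$ reduces the slope available in the first direction by only about $\sigma^2/(2\delta)$. So the same noise both creates the floor and obstructs the search in the remaining directions. Balancing these two uses gives (3).

### 2.2. Upper bounds

The analysis uses the inequalities behind [13, 14]. To keep the exact floor, we choose the parameters so that the squared error is absorbed by an identity, namely (7) below. For the objective residual, we gradually replace this identity by the corresponding one for gradient descent. The iterates are then selected by a quadratic game, an idea taken from minimax control [2].

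## 3. Auxiliary facts

Dividing $f$ by $L-\mu$ does not change $q$, $r$ or $R$. In the auxiliary statements and all proofs of Sections 3–5, we therefore assume
$$L-\mu=1,\qquad\text{so that}\qquad \mu=\frac q{1-q}.$$
Put $\chi=1-\sqrt q$ and $\varphi_0=\sqrt q/(1+\sqrt q)$.

**Claim 3.1.** *We have $\rho_0<\rho<1-q$ and*
$$\mu\rho=\varphi(1-\rho),\qquad 1-\rho=\varphi(2-\varphi\rho),\qquad 1-q-\rho=(1-q)(1-\varphi)(1-\rho), \tag{5}$$
$$\chi(\varphi_0+\mu)=\varphi_0,\qquad \chi(1+\mu)=1-\varphi_0,\qquad \chi^2(1+\mu)=1-2\varphi_0. \tag{6}$$
*Moreover, for all vectors $y,g$,*
$$\mu\rho\|y-g/\varphi\|^2+\tfrac{1-\rho}{\mu}\|g+\mu y\|^2=\mu\|y\|^2+\tfrac1\varphi\|g\|^2, \tag{7}$$
$$q\|y-g\|^2+\tfrac q\mu\|g+\mu y\|^2=\mu\|y\|^2+\|g\|^2. \tag{8}$$

*Proof.* By (3), $\mu=\varphi^2(2-\varphi)/(1-2\varphi)$ and $1-\rho=\varphi(2-\varphi)/(1-\varphi^2)$. This gives the first two identities in (5). The third follows from
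$$\frac{\rho}{1-q}=\rho+\mu\rho=1-(1-\varphi)(1-\rho),$$
and it implies $\rho<1-q$. Identities (6) follow by substitution, and (7), (8) by expanding the squares.

The difference of the two sides of the cubic equation increases on $(0,1)$ and is positive at $\sqrt q$. Hence $\varphi<\sqrt q$, and
$$\frac\rho{1-q}=\frac{1-\varphi+\varphi^2}{1+\varphi}>\frac{1-\varphi}{1+\varphi}>\frac{1-\sqrt q}{1+\sqrt q}=\frac{\rho_0}{1-q}.\qquad\square$$

The function $h(x)=f(x)-f^*-\frac\mu2\|x-x^*\|^2$ is convex and $1$-smooth, with minimum $0$ at $x^*$. For a sequence of points $x_k$, put
$$g_k=\nabla h(x_k),\qquad h_k=h(x_k)-\tfrac12\|g_k\|^2,\qquad w_k=x_k-g_k-x^*.$$

**Claim 3.2.** *We have $0\le h_k\le\langle g_k,w_k\rangle$. For all $\theta\in[0,1]$ and $x\in H$,*
$$h_{k+1}\le\theta h_k+\langle g_{k+1},w_{k+1}-\theta w_k\rangle,\qquad h(x)\le h_k+\tfrac12\|x-x_k+g_k\|^2 .$$

*Proof.* We use the standard inequality [10, Theorem 2.1.5]
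$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2 .$$
The pairs $(x,y)=(x_k,x^*)$ and $(x^*,x_k)$ give the two bounds on $h_k$. The pair $(x_k,x_{k+1})$ gives $h_{k+1}\le h_k+\langle g_{k+1},w_{k+1}-w_k\rangle$. We combine this with $h_{k+1}\le\langle g_{k+1},w_{k+1}\rangle$, using the weights $\theta$ and $1-\theta$. The last statement is the quadratic upper bound for $h$ at $x_k$. $\square$

## 4. Lower bound under absolute noise

In this section, a *method* is any deterministic rule that chooses the queries $x_0,\dots,x_{N-1}$ and the output $\hat x$ from the previous answers. It knows $\mu,L,\delta,R,N$ and $f^*$, and it receives both $\tilde\nabla f(x_k)$ and the exact value $f(x_k)$. No span condition is imposed. We take $x_{start}=0$.

### 4.1. Hard functions and their properties

Let $u_0,u_1,\dots$ be an orthonormal sequence, not necessarily complete, in an auxiliary Hilbert space. Let $Q_k$ be the projection onto the orthogonal complement of $u_0,\dots,u_{k-1}$. A *chain* consists of a vector $v$ and vectors $s_k\to0$ such that, for all $k\ge0$:

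- **(C1)** $Q_ks_k=s_k$.
- **(C2)** $\langle s_k-s_{k+1},v\rangle\ge0$, and $\langle s_k-s_{k+1},v-s_i\rangle\ge0$ for all $i\le k$.
- **(C3)** $\|Q_{k+1}(s_k+\mu v)\|\le\delta$.

**Lemma 4.1.** *Fix a chain and a method with $N$ calls, and let $\dim H\ge2N+2$. There are an $L$-smooth, $\mu$-strongly convex $f$ and an oracle satisfying (1) such that $f^*=0$, $\|x^*\|=\|v\|$ and $\|\hat x-x^*\|\ge\|Q_Nv\|$.*

*Proof.* Let $\mathcal K$ be the closed convex hull of the $s_k$, so that $0\in\mathcal K$. Define
$$F(x)=\frac\mu2\|x+v\|^2+\max_{s\in\mathcal K}\Big\{\langle s,x+v\rangle-\frac12\|s\|^2\Big\}.$$
Its gradient is $\mu(x+v)+\Pi_{\mathcal K}(x+v)$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Thus $F$ is $\mu$-strongly convex and $(1+\mu)$-smooth, with minimum $0$ at $-v$.

Suppose that $Q_kx=0$. Let $s$ be the projection of $x+v$ onto $\operatorname{conv}\{s_0,\dots,s_k\}$. Then
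$$\langle s_j-s,x+v-s\rangle\le0 \tag{9}$$
for $j\le k$. For $l\ge k$, conditions (C1) and (C2) give
$$\langle s_l-s_{l+1},x+v-s\rangle=\langle s_l-s_{l+1},v-s\rangle\ge0 .$$
So (9) holds for all $j$, that is, $s=\Pi_{\mathcal K}(x+v)$. By (C3),
$$Q_kx=0\quad\Longrightarrow\quad\|Q_{k+1}\nabla F(x)\|\le\max_{i\le k}\|Q_{k+1}(s_i+\mu v)\|\le\delta. \tag{10}$$

Choose a unit vector $u'$ orthogonal to $u_0,\dots,u_{N-1}$ with $Q_Nv=\|Q_Nv\|u'$. Restrict $F$ to $X=\operatorname{span}\{u_0,\dots,u_{N-1},u'\}$. This preserves the minimizer, the constants $\mu,L$, and (10) for $k<N$. We take
$$f(x)=F(U^*x)+\tfrac\mu2\|x-UU^*x\|^2,$$
where the linear isometry $U:X\to H$ is built during the run.

On receiving $x_k$, choose a unit vector $Uu_k$ orthogonal to $x_0,\dots,x_k$ and to $Uu_0,\dots,Uu_{k-1}$. At the end, choose a unit vector $Uu'$ orthogonal to all queries, to $\hat x$ and to all $Uu_k$. Each choice has at most $2N+1$ linear constraints, so it is possible.

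These choices ensure that $\xi_k:=U^*x_k=\sum_{i<k}\langle x_k,Uu_i\rangle u_i$. The oracle returns $f(x_k)$ and
$$\tilde\nabla f(x_k)=U(I-Q_{k+1})\nabla F(\xi_k)+\mu(x_k-U\xi_k).$$
Both depend only on the vectors already chosen, and (10) gives (1). A repeated query gets its earlier answer, and at unqueried points we set $\tilde\nabla f=\nabla f$. Finally, $x^*=-Uv$ and $\langle\hat x-x^*,Uu'\rangle=\|Q_Nv\|$. $\square$

For a chain, put $E=\langle s_0+\mu v,v\rangle$. Summing the first inequality of (C2) gives $\langle s_0,v\rangle\ge0$. Hence
$$\mu\|v\|^2\le E. \tag{11}$$

### 4.2. Construction of the chain

The next statement is the main step of the proof.

**Proposition 4.2.** *There is a chain with $E\le2\mu r^2$ and $\|Q_Nv\|^2\ge r^2(1+2^{-8}\rho^N)$ for all $N\ge0$.*

*Proof.* By scaling, assume $r=1$, so that $\delta=\mu$. Let $u_*$ be a unit vector orthogonal to all $u_j$. Put
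$$\varepsilon=2^{-8}(1-\rho),\qquad p_j=\varepsilon(\rho^j+\rho^{2j}),\qquad v=u_*+\sum_{j\ge0}\sqrt{p_j}\,u_j,$$
$$b_k=\sum_{j\ge k}\varphi^{j-k+1}\sqrt{p_j}\,u_j,\qquad \sigma_k^2=\sum_{j>k}(\varphi^{j-k+1}+\mu)^2p_j .$$
We show below that $\sigma_k<\mu$. Then we can set
$$t_k=\mu-\sqrt{\mu^2-\sigma_k^2},\qquad s_k=b_k-t_ku_* .$$
Clearly $s_k\to0$ and (C1) holds. Condition (C3) holds because $(\mu-t_k)^2+\sigma_k^2=\mu^2$. Also,
$$\|Q_Nv\|^2=1+\sum_{j\ge N}p_j\ge1+2^{-8}\rho^N.$$
It remains to bound $\sigma_k$ and $E$ and to check (C2).

*Step 1: terms linear in $(p_j)$.* Let $D_k=\langle b_k-b_{k+1},b_k\rangle=\|b_k\|^2-\varphi\|b_{k+1}\|^2$. Since $p_j$ decreases and $\varphi<1/2$,
$$D_k\ge\tfrac12\|b_k\|^2\ge\tfrac12\varphi^2p_k,\qquad \langle b_k,v\rangle\le2\varphi p_k. \tag{12}$$
Consider
$$S_k=\langle b_k,v\rangle-\frac{\sigma_k^2}{2\mu}-\sum_{i\ge k}D_i .$$
This expression is linear in the sequence $(p_j)$. If $p_j$ is replaced by $\zeta^j$ with $0<\zeta<1$, summing geometric series gives the value $\zeta^kS(\zeta)$, where
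$$S(\zeta)=\varphi-\frac{\mu\zeta}{2(1-\zeta)}-\frac{\varphi^4\zeta}{2\mu(1-\varphi^2\zeta)}-\frac{\varphi^2(1-\varphi\zeta)}{(1-\zeta)(1-\varphi^2\zeta)} .$$
At $\zeta=\rho$, the first identity in (5) shows that the first fraction equals $\varphi/2$. It also shows that the other two add up to
$$\frac\varphi2\cdot\frac{2\varphi-2\varphi^2\rho+\varphi^2\rho^2}{(1-\rho)(1-\varphi^2\rho)} .$$
By the second identity in (5), this is again $\varphi/2$. Thus $S(\rho)=0$.

All three fractions increase with $\zeta$. Keeping only the change in the first one, we get
$$S(\rho^2)\ge\frac\mu2\Big(\frac\rho{1-\rho}-\frac{\rho^2}{1-\rho^2}\Big)=\frac\varphi{2(1+\rho)}\ge\frac\varphi4 .$$
Therefore
$$S_k=\varepsilon\rho^{2k}S(\rho^2)\ge\tfrac14\varphi\varepsilon\rho^{2k}. \tag{13}$$

*Step 2: quadratic terms.* Put $m_k=4\varphi p_k\le8\varphi\varepsilon\rho^k$. From $S_k\ge0$ and (12), we have $\sigma_k^2\le\mu m_k$. By (5), $m_k\le\mu/32$. Thus $\sigma_k^2\le\mu^2/32$, the numbers $t_k$ are well defined, and $0\le t_k\le\sigma_k^2/\mu\le m_k$.

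Since $\rho^2p_j\le p_{j+1}\le p_j$, we also have
$$0\le t_k-t_{k+1}=\frac{\sigma_k^2-\sigma_{k+1}^2}{\sqrt{\mu^2-\sigma_k^2}+\sqrt{\mu^2-\sigma_{k+1}^2}}\le(1-\rho^2)m_k. \tag{14}$$
Further, $\varphi(1+1/\mu)=\varphi+\rho/(1-\rho)\le1/(1-\rho)$. With (13), this gives
$$\Big(1+\frac1\mu\Big)m_k^2\le\frac{64\varphi\varepsilon^2\rho^{2k}}{1-\rho}\le S_k. \tag{15}$$

*Step 3: condition (C2).* We have $t_k=(\sigma_k^2+t_k^2)/(2\mu)$. Hence $\langle s_k,v\rangle=S_k+\sum_{i\ge k}D_i-t_k^2/(2\mu)$. By (13)–(15),
$$\langle s_k-s_{k+1},v\rangle\ge D_k+(1-\rho^2)\Big(S_k-\frac{m_k^2}\mu\Big)\ge D_k+(1-\rho^2)m_k^2\ge0 .$$
For $i\le k$, we have $Q_kb_i=\varphi^{k-i}b_k$, so
$$\langle s_k-s_{k+1},s_i\rangle=\varphi^{k-i}D_k+(t_k-t_{k+1})t_i .$$
For $i=k$, this is at most $D_k+(1-\rho^2)m_k^2$. For $i<k$, it is at most $\frac12D_k+16\varphi^2p_kp_0$, which does not exceed $D_k$ by (12) and $p_0\le2^{-7}$. This proves (C2).

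Finally, $E/\mu\le\|v\|^2+2\varphi p_0/\mu\le1+2^{-7}+2^{-6}\le2$. $\square$

To account for a distant starting point, we add steps on which the oracle makes no error. These steps follow the geometric instance of [4].

**Claim 4.3.** *Any chain can be extended by one initial step, so that $E$ becomes $E/\rho_0$ and the new vector $Q_{N+1}v$ equals the old vector $Q_Nv$ for all $N\ge0$.*

*Proof.* Put a new orthogonal unit vector $u$ in front of $u_0,u_1,\dots$. Define $\xi\ge0$ by $\varphi_0(1-\varphi_0)\xi^2=(1+\mu)E$, and set
$$v'=v+\xi u,\qquad s_{-1}=\varphi_0\xi u-\mu v .$$
Condition (C1) is clear, and (C3) holds because $s_{-1}+\mu v'=(\varphi_0+\mu)\xi u$.

For $k\ge0$, the only new inequality in (C2) is
$$\langle s_k-s_{k+1},v'-s_{-1}\rangle=(1+\mu)\langle s_k-s_{k+1},v\rangle\ge0.$$
For $k=-1$,
$$\langle s_{-1}-s_0,v'\rangle=\varphi_0\xi^2-E=\varphi_0^2\xi^2+\mu E=\langle s_{-1}-s_0,s_{-1}\rangle\ge0 .$$
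By (6), the new value of $E$ is $(\varphi_0+\mu)\xi^2=E/\chi^2$. $\square$

**Theorem 4.4 (Lower bound).** *Let $0<\mu<L$, and let $N\ge M\ge0$ be integers with $R^2\ge2r^2\rho_0^{-M}$ and $\dim H\ge2N+2$. For every deterministic method with $N$ calls, even one with exact function values, there are an $L$-smooth, $\mu$-strongly convex $f$ with $\|x_{start}-x^*\|\le R$ and an oracle satisfying (1) such that*
$$\|\hat x-x^*\|^2\ge\frac{\delta^2}{\mu^2}\Big(1+\frac{\rho^{N-M}}{256}\Big),\qquad f(\hat x)-f^*\ge\frac{\delta^2}{2\mu}\Big(1+\frac{\rho^{N-M}}{256}\Big).$$

*Proof.* Apply Claim 4.3 $M$ times to the chain of Proposition 4.2. By (11), the resulting chain has $\|v\|\le R$. Lemma 4.1 gives the first inequality, and strong convexity gives the second. $\square$

## 5. Matching upper bounds

### 5.1. Distance to the solution

> **Algorithm 1** (parameters $\theta,\tau$). Set $x_0=z_0=x_{start}$. For $k=0,\dots,N-1$, compute
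> $$d_k=\frac{\tau}{\tau(L-\mu)+\mu}\Big(\tilde\nabla f(x_k)+\mu(z_k-x_k)\Big),$$
> $$z_{k+1}=z_k-d_k/\tau,\qquad x_{k+1}=\theta(x_k-d_k)+(1-\theta)z_{k+1}.$$
> **Output:** $z_N$.

Put $y_k=z_k-x^*$, $\bar g_k=g_k-d_k$ and $e_k=\tilde\nabla f(x_k)-\nabla f(x_k)$. The definition of $d_k$ reads $(1+\mu/\tau)d_k=g_k+\mu y_k+e_k$. Together with the updates and Claim 3.2, this gives
$$y_k-g_k/\tau=y_{k+1}-\bar g_k/\tau,\qquad e_k=-(\bar g_k+\mu y_{k+1}), \tag{16}$$
$$h_{k+1}\le\theta h_k+\langle g_{k+1},\theta\bar g_k+(1-\theta)y_{k+1}-g_{k+1}\rangle. \tag{17}$$
At the start, $h_0\le\langle g_0,y_0-g_0\rangle$ and $\|g_0\|\le\|y_0\|\le R$.

**Theorem 5.1.** *For all $N\ge1$, Algorithm 1 with $(\theta,\tau)=(\rho,\varphi)$ satisfies*
$$\|z_N-x^*\|^2\le\frac{\delta^2}{\mu^2}+\frac{2L}\mu R^2\rho^N .$$

*Proof.* Let
$$V_k=2h_k+\mu\rho\|y_k-g_k/\varphi\|^2,\qquad W_k=2h_k+\mu\|y_{k+1}\|^2+\tfrac1\varphi\|\bar g_k\|^2 .$$
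By (16) and (7), $W_k=V_k+\frac{1-\rho}\mu\|e_k\|^2$. By (17) and (5),
$$V_{k+1}\le\rho\Big(2h_k+\mu\|y_{k+1}\|^2+2\langle g_{k+1},\bar g_k\rangle-\varphi\|g_{k+1}\|^2\Big)\le\rho W_k .$$
In the same way, $V_0\le\rho(\mu\|y_0\|^2+2\langle g_0,y_0\rangle)\le2\rho LR^2$. Iterating the inequality $W_{k+1}\le\rho W_k+(1-\rho)\delta^2/\mu$, we obtain
$$\mu\|y_N\|^2\le W_{N-1}\le2LR^2\rho^N+\delta^2/\mu .\qquad\square$$

For $(\theta,\tau)=(\rho_0,\varphi_0)$, Algorithm 1 is a form of the Triple Momentum Method. We need only a rough bound on its limiting error. As in [12], we work with the square root of the potential.

**Proposition 5.2.** *There is a constant $C_q$, depending only on $q$, such that Algorithm 1 with $(\theta,\tau)=(\rho_0,\varphi_0)$ satisfies $\|z_N-x^*\|\le C_q(\chi^NR+r)$ for all $N\ge1$.*

*Proof.* Let $Y_k=(h_k+\|\varphi_0y_k-g_k\|^2)^{1/2}$ and $Z_k=\chi(Y_k+\delta)$. By (16) and (6), $\varphi_0y_{k+1}=\chi(\varphi_0y_k-g_k-e_k)$. Hence
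$$\chi^2h_k+\|\varphi_0y_{k+1}\|^2\le Z_k^2,\qquad \|g_{k+1}\|\le Z_k+Y_{k+1}.$$
Substituting $\bar g_k=-\mu y_{k+1}-e_k$ in (17) and using (6), we get
$$Y_{k+1}^2\le\chi^2h_k+\|\varphi_0y_{k+1}\|^2-\chi^2\langle g_{k+1},e_k\rangle\le Z_k^2+\delta(Z_k+Y_{k+1}).$$
Thus $Y_{k+1}\le Z_k+\delta\le\chi Y_k+2\delta$. Also, $Y_0^2\le(1-2\varphi_0)\langle g_0,y_0\rangle+\varphi_0^2\|y_0\|^2\le R^2$. It follows that
$$\varphi_0\|y_N\|\le Z_{N-1}\le\chi^NR+3\delta/\sqrt q,$$
where $\delta=qr/(1-q)$ in our normalization. $\square$

### 5.2. Objective residual

Fix $N\ge1$. Define the weights backwards by $A_{N-1}=1$ and
$$A_{k-1}=\theta_kA_k,\qquad\theta_k=(1-A_k)\rho+A_k(1-q),\qquad k=N-1,\dots,0 .$$
Put $\nu=A_{-1}(\mu+1/\varphi)$.

We use trial variables $\omega=(\bar x,\gamma_0,\dots,\gamma_{N-1})$, which stand for the unknown vectors $(x^*,g_0,\dots,g_{N-1})$. Let $\bar w_{-1}=0$ and $\bar w_k=x_k-\gamma_k-\bar x$. Starting from $B_{-1}=\nu\|x_0-\bar x\|^2$, define for $0\le k<N$
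$$\Phi_k=B_{k-1}-2\langle\gamma_k,A_k\bar w_k-A_{k-1}\bar w_{k-1}\rangle,\qquad \psi_k=\Phi_k-qA_k^2\|\bar w_k\|^2,$$
$$B_k=\Phi_k+\frac{A_k-A_{k-1}}\mu\big\|\tilde\nabla f(x_k)-\gamma_k-\mu(x_k-\bar x)\big\|^2 .$$
Finally, let
$$\psi_N=B_{N-1}-\|x_N-x_{N-1}+\gamma_{N-1}\|^2-\mu\|x_N-\bar x\|^2 .$$
After $k\ge1$ calls, $\psi_k$ is a known quadratic function of $(\omega,x_k)$, and it is strongly concave in $x_k$.

> **Algorithm 2** (applied to $f/(L-\mu)$). Set $x_0=x_{start}$. For $k=1,\dots,N$, query $x_{k-1}$, and take $x_k$ from a saddle point of $\min_\omega\max_{x_k}\psi_k$.
> **Output:** $x_N$.

Each step solves a linear system with a scalar coefficient matrix of size $O(N)$.

**Lemma 5.3.** *The saddle points in Algorithm 2 exist. For the chosen iterates, $\psi_k(\omega)\ge0$ for all $\omega$ and all $0\le k\le N$.*

*Proof.* We first show that $\psi_k$ is convex in $\omega$. Its homogeneous quadratic part is obtained by setting all $x_i$ and all $\tilde\nabla f(x_i)$ to zero, and we mark such parts by a circle. Write $y=-\bar x$, $\gamma_{-1}=y$ and $\Lambda_k=(1-A_k)/\varphi+A_k$. We prove by induction that
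$$B_k^\circ\ge A_k\big(\mu\|y\|^2+\Lambda_k\|\gamma_k\|^2\big). \tag{18}$$
For $k=-1$, this follows from the choice of $\nu$.

Assume (18) for $k-1$. The inequality $\Lambda_{k-1}\|\gamma_{k-1}\|^2-2\langle\gamma_k,\gamma_{k-1}\rangle\ge-\|\gamma_k\|^2/\Lambda_{k-1}$ gives
$$\frac{\Phi_k^\circ}{A_k}\ge\mu\theta_k\|y\|^2-2(1-\theta_k)\langle\gamma_k,y\rangle+\Big(2-\frac{\theta_k}{\Lambda_{k-1}}\Big)\|\gamma_k\|^2 .$$
By convexity of $1/t$, we have $1/\Lambda_{k-1}\le(1-A_{k-1})\varphi+A_{k-1}\le\min\{1,\varphi+A_k\}$. Therefore
$$2-\frac{\theta_k}{\Lambda_{k-1}}\ge2-(1-A_k)\rho(\varphi+A_k)-A_k(1-q)\ge(1-A_k)(2-\varphi\rho)+A_kq .$$
Using (5) and $\mu(1-q)=q$, we obtain
$$\Phi_k^\circ/A_k\ge(1-A_k)\,\mu\rho\|y-\gamma_k/\varphi\|^2+A_k\,q\|y-\gamma_k\|^2. \tag{19}$$
Add $\frac{1-\theta_k}\mu\|\gamma_k+\mu y\|^2$ to both sides. Since $1-\theta_k=(1-A_k)(1-\rho)+A_kq$, identities (7) and (8) give (18) for $k$.

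Inequality (19) shows that $\psi_k^\circ\ge0$ for $k<N$. Inequality (18) with $k=N-1$ shows that $\psi_N^\circ\ge0$. So all $\psi_k$ are convex in $\omega$. Moreover, $\psi_0\ge0$, since it equals $\psi_0^\circ$ evaluated at $y=x_0-\bar x$.

Now suppose that $\psi_{k-1}\ge0$, and let $\Psi(\omega)=\max_{x_k}\psi_k$. We claim that $\Psi\ge\psi_{k-1}$. For $k<N$, take $x_k$ such that $A_k\bar w_k=A_{k-1}\bar w_{k-1}$. For $k=N$, use
$$\min_{x_N}\big\{\|x_N-x_{N-1}+\gamma_{N-1}\|^2+\mu\|x_N-\bar x\|^2\big\}=q\|\bar w_{N-1}\|^2 .$$
In both cases, the claim follows from $B_{k-1}\ge\Phi_{k-1}$.

Thus $\Psi$ is a nonnegative quadratic function. Its Hessian is a finite scalar matrix acting on tuples of vectors, so it attains its minimum at some $\omega'$. Let $x_k$ maximize $\psi_k(\omega',\cdot)$. Then $\nabla_\omega\psi_k(\omega',x_k)=\nabla\Psi(\omega')=0$. By convexity, $(\omega',x_k)$ is a saddle point. The saddle value is $\Psi(\omega')\ge0$, which completes the induction. $\square$

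**Theorem 5.4.** *For all $N\ge1$, Algorithm 2 makes $N$ oracle calls and satisfies*
$$f(x_N)-f^*\le\frac{\delta^2}{2\mu}+\frac{8L^2}{\mu}R^2\rho^N .$$

*Proof.* By Claim 3.2, with $w_{-1}=0$,
$$2(f(x_N)-f^*)\le2\sum_{k<N}\langle g_k,A_kw_k-A_{k-1}w_{k-1}\rangle+\|x_N-x_{N-1}+g_{N-1}\|^2+\mu\|x_N-x^*\|^2 .$$
Apply the inequality $\psi_N\ge0$ at $\omega=(x^*,g_0,\dots,g_{N-1})$. It bounds the right-hand side by
$$\nu R^2+\sum_{k<N}\frac{A_k-A_{k-1}}\mu\|\tilde\nabla f(x_k)-\nabla f(x_k)\|^2\le\nu R^2+\frac{\delta^2}\mu .$$

It remains to estimate $\nu$. Let $c=1-q-\rho$, so that $\theta_k=\rho+cA_k$. We use this formula also to define $\theta_{-1}$. Then $1-\theta_{k-1}=(1-\theta_k)(1+cA_k)$ and $1-\theta_{N-1}=q$. Hence
$$\prod_{k=0}^{N-1}(1+cA_k)\le\frac{1-\rho}q .$$
By (5), $c(1-\rho)/\rho=q(1-\varphi)(1-\rho)/\varphi\le2q$. So $\theta_k/\rho\le(1+cA_k)\exp(2qA_k)$. Since $\theta_k\le1-q$, we also have $\sum_{k=0}^{N-1}A_k\le1/q$. Therefore
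$$A_{-1}=\prod_{k=0}^{N-1}\theta_k\le\frac{8(1-\rho)}q\rho^N .$$
Using $(1-\rho)/\varphi\le2$, we get $\nu\le8(\mu+2)\rho^N/q\le16L^2\rho^N/\mu$. $\square$

### 5.3. Oracle complexity

**Theorem 5.5 (Main Theorem).** *Let $H$ be infinite-dimensional, $0<\mu<L$, $R\ge2\delta/\mu$ and $0<\eta<2^{-8}$. Consider either of the requirements*
$$\|\hat x-x^*\|^2\le(1+\eta)\frac{\delta^2}{\mu^2},\qquad f(\hat x)-f^*\le(1+\eta)\frac{\delta^2}{2\mu}.$$
*Let $N(\eta)$ be the least number of calls with which a deterministic method meets it for all admissible functions and all oracles satisfying (1). Then, with or without exact function values,*
$$N(\eta)=\frac{\ln(\mu^2R^2/\delta^2)}{\ln(1/\rho_0)}+\frac{\ln(1/\eta)}{\ln(1/\rho)}+O_q(1).$$

*Proof.* The second requirement implies the first. It is therefore enough to prove the lower bound for the first and the upper bound for the second.

Let $M\ge0$ be the largest integer with $2r^2\rho_0^{-M}\le R^2$. Suppose that a method with $N$ calls meets the first requirement. Adding idle calls if $N<M$ and applying Theorem 4.4, we get $\rho^{\max\{N-M,0\}}\le256\eta<1$. Hence
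$$N\ge M+\frac{\ln(1/(256\eta))}{\ln(1/\rho)} .$$

For the upper bound, run Algorithm 1 with the parameters $(\rho_0,\varphi_0)$ for $\lceil\ln(R^2/r^2)/\ln(1/\rho_0)\rceil$ steps. By Proposition 5.2, its output is within $2C_qr$ of $x^*$. Start Algorithm 2 from this point. By Theorem 5.4, a further $N'$ calls suffice as soon as $64C_q^2q^{-2}\rho^{N'}\le\eta$. $\square$

## 6. Extension to the norm of the gradient

A point with $\|\nabla f(x)\|\le\delta$ meets both floors, so $\delta$ is the natural floor for the gradient norm. In $\mathbb R^n$, every continuous field satisfying (1) has a zero by Brouwer's theorem, and $\|\nabla f\|\le\delta$ at that zero.

In infinite dimension, which is the setting of the inverse problems in [16], this floor cannot be approached even if the whole field is known. The map $T$ below is an $L_2$ version of a classical truncation construction for the minimal displacement problem, see [5].

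**Theorem 6.1.** *Let $H$ be infinite-dimensional, $0<\mu<L$ and $\vartheta=\frac{L-\mu}{L+\mu}$. There is a continuous field $G:H\to H$ with the following property. For every $\hat x\in H$, there is an $L$-smooth, $\mu$-strongly convex $f$ such that $\|x^*\|\le2r$, $\sup_x\|G(x)-\nabla f(x)\|\le\delta$, and*
$$\|\nabla f(\hat x)\|^2\ge\delta^2\Big(1+\frac{\vartheta^2}{900}\Big).$$

*Proof.* Identify $H$ with $L_2(0,1)\oplus\mathbb Ru$, where $\|u\|=1$, and write $x(\cdot)$ for the first component of $x$. Put
$$\lambda=\frac{L+\mu}2,\qquad\sigma=\frac{\vartheta\delta}{15},\qquad K=\frac{2\lambda}\sigma,\qquad\beta=\frac{\vartheta\sigma}6 .$$
Let $m_x(t)=\max\{1,K|x(t)|\}$. Define $t_x\in(0,1]$ by $\int_0^{t_x}m_x^2=1$, and set $T(x)=m_x\mathbf 1_{(0,t_x)}$. Then $\|T(x)\|=1$ and $\langle T(x),x\rangle\le1/K$. If $t_x\le t_y$, then
$$\|T(x)-T(y)\|^2=2\int_0^{t_x}m_x(m_x-m_y)\le2\min\{1,K\|x-y\|\}. \tag{20}$$
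By symmetry, the final bound holds for all $x,y$. We take $G(x)=\lambda x-\sigma T(x)$.

Given $\hat x$, choose the sign of $u$ so that $\langle\hat x,u\rangle\ge0$. Define
$$a(t)=\delta-\frac{\beta Kt}{1+Kt},\qquad P(y)=\langle u,y\rangle\,a(\|y\|),$$
$$f(x)=\frac\lambda2\|x\|^2-\sigma\langle T(\hat x),x\rangle+P(x-\hat x).$$
For $y\ne0$, put $t=\|y\|$, $n=y/t$ and $\alpha=Kt/(1+Kt)$. Then
$$\nabla P(y)=(\delta-\beta\alpha)u-\beta\alpha(1-\alpha)\langle u,n\rangle n,$$
$$\nabla^2P(y)=a'(u\otimes n+n\otimes u)+\langle u,n\rangle\big(ta''\,n\otimes n+a'(I-n\otimes n)\big).$$
Both $|a'|$ and $t|a''|$ are at most $\beta K$. Also, $\nabla P$ is continuous at $0$, with $\nabla P(0)=\delta u$. So $\nabla P$ is Lipschitz with the constant $3\beta K=(L-\mu)/2$. It follows that $f$ is $L$-smooth and $\mu$-strongly convex.

With $y=x-\hat x$, the error is
$$\nabla f(x)-G(x)=\sigma(T(x)-T(\hat x))+\nabla P(y).$$
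Its component along $u$ lies in $[0,\delta-\beta\alpha]$. By (20), the orthogonal component has norm at most $2\sigma\sqrt\alpha+\beta\alpha$. The squared error is therefore at most
$$\delta^2-\alpha\big(2\delta\beta-\beta^2-(2\sigma+\beta)^2\big)\le\delta^2,$$
because $2\delta\beta=5\sigma^2$ and $\beta\le\sigma/6$. In particular, $\mu\|x^*\|\le\|\nabla f(0)\|\le\sigma+\delta\le2\delta$.

Finally, $\nabla f(\hat x)=\lambda\hat x-\sigma T(\hat x)+\delta u$. Its components along the orthonormal vectors $u$ and $-T(\hat x)$ are at least $\delta$ and $\sigma-\lambda/K=\vartheta\delta/30$, respectively. $\square$

## 7. Conclusions and observations

**Remark 7.1.** The results show how far estimate (2) can be improved. Consider a dimension-free guarantee $f(x_N)-f^*\le C\zeta^N+\Gamma\delta^2/(2\mu)$ for a deterministic method, where $\zeta<1$ and $C$ does not depend on $N$. Necessarily $\Gamma\ge1$. For $\Gamma=1$ and $R\ge2r$, the smallest possible $\zeta$ is exactly $\rho$. For ill-conditioned problems, the second phase in (4) needs about $\sqrt2$ times as many calls per digit as the first.

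**Remark 7.2.** Early stopping is a classical remedy for gradient errors [11], and the rule in [16] uses the residual $f(x_k)-f^*$. Theorem 4.4 gives this residual to the method for free. So no such rule can improve (4) in the worst case.

**Remark 7.3.** Algorithm 1 with the parameters $(\rho,\varphi)$ uses only $\mu$ and $L$. It approaches the distance floor at the optimal rate without knowing $\delta$, $R$ or $N$. Algorithm 2 also needs $N$.

**Remark 7.4.** Our lower bounds concern deterministic methods in high or infinite dimension, and Theorem 6.1 does not allow function values. Our upper bounds hold in every dimension, but only for unconstrained problems. We have not optimized the term $O_q(1)$ or the constant in Theorem 6.1.
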